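\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator*{\plim}{plim}
\newcommand{\eJAB}{\mathit{eJAB}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Approximate Bayes factors from $p$-values: \\
A single-cutoff proof of model-selection consistency for eJAB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure of statistical evidence should settle on the true hypothesis as data
accumulate. Velidi et al.\ obtained this property for $\eJAB$, their
generalization of Jeffreys's approximate Bayes factor, by means of a separately
proved inequality for chi-squared quantiles. We give a short proof, valid in
every fixed dimension, that needs no lemma. The chi-squared score of the
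$p$-value is compared with the single cutoff $\ln(n\ln n)$, and the only tail
estimate is the area of one rectangle under the density. The original proof
uses, without listing it as a hypothesis, that the $p$-value tends to zero under
the alternative. We show that this does not follow from the listed conditions
and that it is necessary for the conclusion. The new proof therefore covers
every case in which the original statement is true.
\end{abstract}

\bigskip

Published studies often report little more than a $p$-value and a sample size,
which makes it useful to recover a Bayes factor from these summaries. Jeffreys's
approximate Bayes factor does so for a scalar parameter
\cite{jeffreys,wagenmakers}; its assumptions and accuracy are reviewed in
\cite{aust}. Velidi et al.\ \cite{velidi} introduced a version for tests of any
dimension, called $\eJAB$. Their main theorem \cite[Theorem~1.3]{velidi} derives
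model-selection consistency from two conditions on the $p$-value alone, so that
it applies to parametric and nonparametric tests alike.

Reading a Bayes factor as a significance test whose critical value grows with
$n$ is an old idea \cite{jeffreys,lindley}, and we borrow it here. Adaptive
significance levels are derived from chi-squared tail asymptotics in
\cite{perez} and refined for linear models in \cite{velez}. In \cite{ormerod},
Bayesian tests are written as penalized likelihood-ratio tests and shown to be
consistent, using the growth of the likelihood-ratio statistic in regular
parametric models. No such model is available under the conditions of
\cite{velidi}, which allow the $p$-value to decay only slightly faster than
$1/(\sqrt n\ln n)$.

The closest work is the proof in \cite{velidi}, the only earlier proof of the
theorem that we know. Under the alternative, it rests on the quantile inequality
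\[
  Q_{\chi^2_q}(1-p)>-2\ln p-2\ln(-\ln p)\qquad\text{for small }p
\]
\cite[Lemma~1.2]{velidi}, whose proof is deferred to an online supplement that
we have not consulted. The inequality is applied at the random $p$-value, and a
limit is then taken through a power that varies with $n$. Our argument removes
both steps. It never inverts a tail probability, and it compares $\eJAB$ only
with explicit deterministic sequences. Under the null, we merely condense the
reasoning of \cite{velidi}.

This note makes two contributions. The first is the self-contained proof in
Section~\ref{sec:method}. The second concerns the statement. The proof in
\cite{velidi} takes $p\to0$ under the alternative when it invokes the quantile
inequality, but the listed conditions also permit $p\to1$, and read literally the
theorem then fails. We make the requirement $p\to0$ explicit and prove that it is
necessary, so no true case is lost. Section~\ref{sec:conditions} gives a
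counterexample without it and shows that it is automatic for unbiased tests.

\section{Methodology}\label{sec:method}

\begin{definition}[Velidi et al.\ \cite{velidi}]
Fix an integer $q\geqslant1$. Let $p$ be the $p$-value, at sample size $n$, of a
$q$-dimensional test of $\mathcal H_0:\boldsymbol\theta=\boldsymbol\theta_0$
against $\mathcal H_1:\boldsymbol\theta\neq\boldsymbol\theta_0$. Write
$W_n=Q_{\chi^2_q}(1-p)$, where $Q_{\chi^2_q}$ is the $\chi^2_q$ quantile
function. Then
\[
  \eJAB_{01}=\sqrt n\,\exp\left\{-\tfrac12\bigl(1-n^{-1/q}\bigr)W_n\right\}.
\]
\end{definition}

Throughout, $n\geqslant3$. At $p=0$ we set $W_n=\infty$, $\eJAB_{01}=0$, and
$p\ln p=0$. The definition of $W_n$ says that
\begin{equation}\label{eq:tail}
  p=c_q\int_{W_n}^{\infty}x^{q/2-1}e^{-x/2}\,dx,
\end{equation}
where $c_q>0$ is the normalizing constant of the $\chi^2_q$ density.

\begin{theorem}\label{thm}
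Suppose that the two regularity conditions of \cite{velidi} hold as
$n\to\infty$:
\begin{itemize}
  \item \textbf{R1}: under $\mathcal H_0$,
        $p\overset{D}{\to}\operatorname{Unif}(0,1)$;
  \item \textbf{R2}: under $\mathcal H_1$,
        $D_n=-\sqrt n\,p\ln p\overset{P}{\to}0$.
\end{itemize}
Then $\plim_{n\to\infty}\eJAB_{01}=\infty$ under $\mathcal H_0$. Under
$\mathcal H_1$, $\plim_{n\to\infty}\eJAB_{01}=0$ if and only if
$p\overset{P}{\to}0$.
\end{theorem}

\noindent\textit{Proof}:

For each fixed $a\in(0,1)$,
\begin{equation}\label{eq:lower}
  p>a\quad\Longrightarrow\quad
  \eJAB_{01}\geqslant\sqrt n\,\exp\left\{-\tfrac12Q_{\chi^2_q}(1-a)\right\}
  \longrightarrow\infty.
\end{equation}
Under $\mathcal H_0$, \textbf{R1} gives $\mathbb P(p>a)\to1-a$. Since $a$ is
arbitrary, $\eJAB_{01}\overset{P}{\to}\infty$. The ``only if'' assertion also
follows from \eqref{eq:lower}, because $\eJAB_{01}\overset{P}{\to}0$ forces
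$\mathbb P(p>a)\to0$ for every $a$.

Now let $\mathcal H_1$ hold with $p\overset{P}{\to}0$, and put
$t_n=\ln(n\ln n)$. By substitution,
\begin{equation}\label{eq:upper}
  W_n>t_n\quad\Longrightarrow\quad
  \eJAB_{01}\leqslant\frac{\exp\{t_n/(2n^{1/q})\}}{\sqrt{\ln n}}
  \longrightarrow0.
\end{equation}
As $\mathbb P(p>1/e)\to0$, it suffices to show that the event
$A_n=\{W_n\leqslant t_n,\ p\leqslant1/e\}$ has probability tending to zero.

Every $x\in[t_n,t_n+1]$ satisfies $1\leqslant x\leqslant2\ln n$, because
$1+\ln\ln n\leqslant\ln n$. Hence
$x^{q/2-1}\geqslant x^{-1/2}\geqslant(2\ln n)^{-1/2}$ there. Keeping only this
unit interval in \eqref{eq:tail}, we find that on $A_n$,
\[
  p\geqslant\frac{c_q\,e^{-(t_n+1)/2}}{\sqrt{2\ln n}}
  =\frac{b}{\sqrt n\,\ln n},
  \qquad\text{where } b=\frac{c_q}{\sqrt{2e}}.
\]
The function $-u\ln u$ increases on $(0,1/e]$, so on $A_n$,
\[
  D_n\geqslant\frac{b}{\ln n}\,\ln\frac{\sqrt n\,\ln n}{b}
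  \longrightarrow\frac b2>0.
\]
By \textbf{R2}, $\mathbb P(A_n)\to0$. \hfill$\blacksquare$

\begin{remark}
The cutoff comes from balancing two requirements. Raising it from $\ln n$ to
$\ln n+s$, for moderate $s$, makes the bound on $\eJAB_{01}$ of order $e^{-s/2}$
and the bound on $D_n$ of order $e^{-s/2}\sqrt{\ln n}$. The first must vanish and
the second must not, and $s=\ln\ln n$ achieves both. Since the proof shows
$\mathbb P(W_n>t_n)\to1$, inequality \eqref{eq:upper} also yields the rate
$\eJAB_{01}=\mathcal O_p\bigl(1/\sqrt{\ln n}\bigr)$ whenever \textbf{R2} holds
and $p\overset{P}{\to}0$.
\end{remark}

\section{Examining the Regularity Conditions}\label{sec:conditions}

The proof is complete, and nothing in this section is needed for it. Our purpose
here is to relate the requirement $p\overset{P}{\to}0$ to \textbf{R2}. The two
differ only because $-u\ln u$ vanishes at $u=1$ as well as at $u=0$.

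\subsection{Tests for Which R2 Suffices}

Let $0<\delta<a<1$. Since $-\ln p\geqslant1-p$, the event
$\{a<p\leqslant1-\delta\}$ implies $D_n\geqslant\sqrt n\,a\delta$, so its
probability vanishes under \textbf{R2}. Thus, under $\mathcal H_1$,
\[
  \limsup_{n\to\infty}\mathbb P(p>a)\leqslant
  \limsup_{n\to\infty}\mathbb P(p>1-\delta).
\]
Suppose that the test is asymptotically unbiased at every level, meaning that
$\liminf_n\mathbb P(p\leqslant\alpha)\geqslant\alpha$ under $\mathcal H_1$ for
all $\alpha\in(0,1)$. Then the right side is at most $\delta$. If instead the
power tends to one at some fixed level $\alpha\in(0,1)$, the right side is zero
for small $\delta$. In either case, letting $\delta\downarrow0$ gives
$p\overset{P}{\to}0$. For all such tests, Theorem~\ref{thm} gives consistency
from \textbf{R1} and \textbf{R2} exactly as stated in \cite{velidi}.

\subsection{A Test for Which R2 Does Not Suffice}

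Let $X_1,\dots,X_n$ be independent $\mathcal N(\theta,1)$ observations, with
$\theta_0=0$ and $q=1$. Put $Z_n=\sqrt n\,\bar X_n$ and take the one-sided
$p$-value $p=1-\Phi(Z_n)$, where $\Phi$ is the standard normal distribution
function. This $p$-value is uniform when $\theta=0$, so \textbf{R1} holds.

The inequalities $-p\ln p\leqslant2\sqrt p$ and $-p\ln p\leqslant1-p$, together
with the Gaussian tail bound $\Phi(-|z|)\leqslant e^{-z^2/2}$, give
\[
  D_n\leqslant2\sqrt{n\min(p,1-p)}\leqslant2\sqrt n\,e^{-Z_n^2/4}.
\]
Since $Z_n^2/n\overset{P}{\to}\theta^2$, condition \textbf{R2} holds for every
$\theta\neq0$. For $\theta<0$, however, $p\overset{P}{\to}1$, and
\eqref{eq:lower} gives $\eJAB_{01}\overset{P}{\to}\infty$ although
$\mathcal H_1$ is true. No proof can therefore dispense with the requirement
$p\overset{P}{\to}0$.

\section{Conclusions}

The consistency of $\eJAB$ under the alternative reduces to one comparison. When
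the chi-squared score exceeds $\ln(n\ln n)$, $\eJAB_{01}$ is small by its
definition. When it does not, and $p\leqslant1/e$, one rectangle under the
density keeps $D_n$ away from zero, which \textbf{R2} makes improbable. This
recovers the theorem of \cite{velidi} in every fixed dimension without a quantile
inequality. It also identifies $p\overset{P}{\to}0$ under the alternative as the
exact condition under which \textbf{R1} and \textbf{R2} deliver consistency.

\end{document}
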